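\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{estimator}{Estimator}
\newtheorem{system}{System Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{p^\star}
\newcommand{\Nh}{\widehat{N}_0}
\newcommand{\SNR}{\mathit{SNR}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Path-Count Thresholds for Blind Noise Power\\ Estimation in Off-Grid Multipath Channels}
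\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind noise power estimators for antenna arrays are commonly analyzed for channels that are sparse in the Fourier basis. Physical channels are not of this form, since their angles do not lie on a grid. We determine how many propagation paths an array can tolerate before signal and noise become indistinguishable. We consider a fixed number $T$ of snapshots of $L$ paths with arbitrary, unseparated angles, received by $D$ antennas in white Gaussian noise of unknown power. For uniform linear arrays and arbitrary path gains, the noise power can be estimated consistently if $L/D$ stays below $2T/(2T+1)$ by a fixed margin, and it cannot if $L/D$ exceeds this value by a fixed margin. For one snapshot, the threshold is $2/3$. For uniform arrays in $d\in\{2,3\}$ dimensions, the threshold is $2T/(2T+d)$, provided that the received signal power and the total path power are bounded multiples of the noise power. These values agree with a parameter count, but such a count can fail completely: for nonredundant (Golomb) arrays, the threshold is zero. All results are asymptotic in the array size and concern the worst case over channels.
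\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{qualizers} and channel denoisers must be told how much of the received power is noise. A blind estimator supplies this information from the received data alone, which saves training resources and allows the receiver to follow fast changes. Once the noise power is available, estimates of the signal power, the signal-to-noise ratio (SNR), and the mean-square error (MSE) of a denoiser follow from simple formulas~\cite{GS}.

Blind estimation requires a property that the signal has and the noise lacks. In multi-antenna systems, this property is that the channel consists of a limited number of plane waves. If their angles lay on the grid of the discrete Fourier transform (DFT), then many DFT bins would contain nothing but noise. However, one off-grid path already leaks into every bin, and closely spaced paths with large opposite gains can produce signals that look nothing like sparse vectors.

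In this paper, we ask for the largest number of such paths under which the noise power can still be recovered. We allow the number of paths to be proportional to the number of antennas. Individual paths may then be too weak to detect and too close to resolve, while jointly carrying more power than the noise.

\subsection{Prior Art in Blind Noise Power Estimation}
Gallyas-Sanhueza and Studer~\cite{GS} estimate the noise power from the median of the squared DFT magnitudes. Their analysis assumes a Bernoulli complex Gaussian prior with an activity rate of at most about $0.421$, and it shows that a bias persists at every fixed positive activity rate and SNR. Park, Jang, and Choi~\cite{PJC} use gaps between sorted magnitudes instead, with an analysis for ideally sparse vectors.

For exactly sparse vectors, the bias can be removed by means of the empirical characteristic function~\cite{CJ}. Minimax rates were obtained by Comminges, Collier, Ndaoud, and Tsybakov~\cite{CCNT} and extended to all activity rates below $1/2$ by Kotekal and Gao~\cite{KG}. These methods need a known basis in which many signal coefficients vanish. For unseparated off-grid frequencies, Ostrovskii~\cite{Ost} gives a denoiser whose MSE is $N_0L/D$ up to logarithmic factors, where $N_0$ is the noise power. This bound does not vanish for $L$ proportional to $D$, so it does not yield a consistent noise estimate from the residual.

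The fraction $2T/(2T+1)$ is familiar from a different problem. Wax and Ziskind~\cite{WZ} obtained it as a condition for unique localization from \emph{noiseless} data with \emph{generic} gains, and the value $2/3$ also arises in forward--backward smoothing~\cite{PK}. Such identifiability results do not address noisy data, where the number of unknowns grows with the number of samples.

\subsection{Contributions}
We establish a sharp threshold at $L/D=2T/(2T+1)$ for uniform linear arrays, without any condition on angles, gains, or SNR. For uniform arrays in $d\in\{2,3\}$ dimensions, we establish the threshold $2T/(2T+d)$ under bounds on the SNR and the total path power. The converse holds under every fixed positive value of these bounds, so it is not a high-SNR effect. Finally, we show that nonredundant arrays admit no consistent estimator at any positive value of $L/D$.

Several of our tools are borrowed. Deconvolving at trial noise levels appears in~\cite{Mat} and, for random matrices, in~\cite{Ying}. We use the forward--backward matrix of~\cite{PK}, cancel Gaussian noise with imaginary noise as in~\cite{NS}, and split one Gaussian observation into two as in~\cite{LDWR}. The key step for linear arrays is a data-dependent rescaling of the forward--backward matrix, which we control with Gurvits' inequality for mixed discriminants~\cite{Gur}. The converse adapts the generic-shift construction of~\cite{Kol}. The result for nonredundant arrays uses Lindeberg's replacement method; a related effect is known for regression with random designs~\cite{RXZ}.

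\subsection{Notation}
We write $\ii$ for the imaginary unit, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathcal{CN}$ for the circularly-symmetric complex Gaussian law. We identify $\Cx^T$ with $\R^{2T}$. The set $I_k=\{-\frac{k-1}{2},\ldots,\frac{k-1}{2}\}$ has $k$ elements with unit spacing. Positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, they depend only on the fixed parameters $d$, $T$, $\eps$, and $B$ introduced below.

\section{Guide to the Blind Estimators}
We now introduce two system models and one estimator for each. Their properties are stated in Section~\ref{sec:theory}.

\subsection{System Models}
\begin{system}\label{sys:1}
An array is a set $\Lambda\subset\Z^d$ of $D$ positions. We observe $\vb Y=\vb S+\vb N\in\Cx^{D\times T}$, where $\vb N$ has i.i.d.\ $\mathcal{CN}(0,N_0)$ entries and the row of $\vb S$ at position $t\in\Lambda$ is
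\begin{align}\label{eq:model}
\vb s_t=\sum_{l=1}^L\bal_l\,e^{\ii\omega_l\cdot t}.
\end{align}
The noise power $N_0>0$, the frequencies $\omega_l\in\R^d$, and the gains $\bal_l\in\Cx^T$ are arbitrary and unknown. We set $\SNR=\|\vb S\|^2/(DTN_0)$.
\end{system}

Gains may vanish, so $L$ is only an upper bound on the number of paths.

\begin{system}\label{sys:2}
Fix $B>0$. In addition to System Model~\ref{sys:1}, we assume that $\SNR\le B$ and that the total path power satisfies $\sum_l\|\bal_l\|^2\le BTN_0$.
\end{system}

An array is \emph{uniform} if it is a $D_1\times\cdots\times D_d$ box. For such arrays, $D\to\infty$ means that every side length tends to infinity. The cases $d=1,2,3$ describe linear arrays, planar arrays, and planar arrays observed on equally spaced subcarriers. An array is \emph{nonredundant} if all differences $t-t'$ of distinct positions are distinct. Translating an array only changes the phases of the gains, so we may center it whenever convenient.

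We call a possibly randomized estimator \emph{consistent} if $\sup\Pr[|\Nh/N_0-1|>\delta]\to0$ for every $\delta>0$. Here and below, the supremum runs over all pairs $(\vb S,N_0)$ allowed by the model. Each path has $2T+d$ real parameters and $\vb Y$ has $2TD$ real entries, which suggests the critical ratio
\begin{align}
\ps=\frac{2T}{2T+d}.
\end{align}

\subsection{Blind Estimators for Uniform Arrays}
Both estimators take a margin $\eps\in(0,\ps)$ as a parameter and search for $\sigma=\sqrt{N_0/2}$. Let $\gamma=(\log D)^{-2}$, and call the numbers $(1+\gamma)^j$, $j\in\Z$, \emph{trial levels}. Given a starting point $r$, a statistic $\Psi(a)$, and a threshold $\tau$, we set
\begin{align}\label{eq:search}
\Nh=2\hat a^2,\qquad \hat a=\min\{a\in[r,Dr]: a\text{ is a trial level and }\Psi(a)\ge\tau\},
\end{align}
with $\hat a=r$ if the set is empty. In expectation, $\Psi(a)$ removes noise of variance $a^2$ from each real coordinate and measures how degenerate the remaining data are. Degeneracy should appear only when almost all noise has been removed.

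For the first estimator, let $d=1$. We discard at most $2T$ antennas so that $D=k+h-1$ with $k=2Th$, and we index the array by $I_D$. Let $\theta_j=2\pi j/D$. Apply the unitary DFT $\tilde y_j=D^{-1/2}\sum_t y_te^{-\ii\theta_jt}$ to each snapshot, and stack the $2T$ real and imaginary parts into
\begin{align}
\vb x=\bxi+\sigma\vb z\in\R^n,\qquad n=2TD,
\end{align}
where $\bxi$ is the signal part and $\vb z$ is standard Gaussian.

Let the entries of $\vb v_k(\omega)\in\R^k$ be the sines and cosines that form a basis of the span of $e^{\ii t\omega}$, $t\in I_k$. Put $\boldsymbol\Phi_k=[\vb v_k(\theta_0),\ldots,\vb v_k(\theta_{D-1})]$. The $k\times n$ matrices $\vb U=[\boldsymbol\Phi_k,\ldots,\boldsymbol\Phi_k]$ and $\vb V=\vb I_{2T}\otimes\boldsymbol\Phi_h$ have full row rank, and
\begin{align}
\vb A(\vb x)=\vb U\diag(\vb x)\vb V^\top
\end{align}
is a real form of the forward--backward matrix. For weights $w\in(0,\infty)^n$ and $\boldsymbol\Delta=\diag(w)$, we define
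\begin{align}
\vb A_w(\vb x)&=(\vb U\boldsymbol\Delta\vb U^\top)^{-1/2}\vb A(\vb x)(\vb V\boldsymbol\Delta^{-1}\vb V^\top)^{-1/2},\\
G_{w,a}(\vb x)&=\det\!\big(\vb I+a^2(\vb A_w(\vb x)^\top\vb A_w(\vb x))^{-1}\big),\\
F_w(\vb x)&=\frac1{2k}\tr f(\vb M_w(\vb x)),\qquad
\vb M_w(\vb x)=\begin{bmatrix}\vb 0&\vb A_w(\vb x)\\ \vb A_w(\vb x)^\top&\vb 0\end{bmatrix},
\end{align}
where $f(\lambda)=4\sin^2(\lambda/2)/\lambda^2$. For real $\vb x$, the value $F_w(\vb x)$ is the average of $f$ over the singular values of $\vb A_w(\vb x)$. Since $f$ is entire, $F_w$ is also defined on $\Cx^n$.

\begin{estimator}[Linear Arrays with Arbitrary Gains]\label{est:1}
Let $q=\frac\eps2(1+1/\ps)$, $m=\frac18\log D$, and $\mathcal V=\{\vb v\in\R^n:\rank\vb A(\vb v)\le(1-q)k\}$. Draw independent standard Gaussian vectors $\vb g,\vb g'\in\R^n$. For a trial level $a$, put $\vb u=\vb x+a\vb g$. Let $w$ be the first vector, in a fixed enumeration of the positive rational vectors, with $G_{w,a}(\vb u)\le2\inf_{w'}G_{w',a}(\vb u)$. Use \eqref{eq:search} with
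\begin{align}
\Psi(a)=\Re\,F_w\!\Big(\frac{\sqrt m}{a}\big(\vb x-a\vb g+\ii\sqrt2\,a\vb g'\big)\Big),\qquad
r=\frac{\operatorname{dist}(\vb x,\mathcal V)}{4\sqrt n},\qquad \tau=\frac{q+\eps}2.
\end{align}
\end{estimator}

The noiseless matrix has at least $qk$ zero singular values for every choice of weights. The purpose of the weights is the opposite direction: they ensure that even a small amount of remaining noise lifts most small singular values away from zero, however large the gains are.

The second estimator works in any dimension $d$. It uses a target accuracy $\delta\in(0,1)$ and constants $\eta$, $R$, and $K$, which are fixed in Appendix~\ref{app:B} and do not depend on $D$. We discard $o(D)$ antennas so that $D_j=KM_j$, index the array by $0\le t_j<D_j$, and put $M=\prod_jM_j$. Fix a smooth real function $v$ supported in $[-1,1]$ with $v(0)=1$, and define the window
\begin{align}
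b(t)=M^{-1/2}\prod_{j=1}^d\chi(t_j/M_j),\qquad \chi(x)=v\Big(\frac{x}{\eta K}\Big)\frac{\sin(\pi(1+\eta)x)}{\pi x}.
\end{align}
Let $\mathcal K=\Z^d\cap(\eta K,(1-\eta)K)^d$, and write $t_\kappa=(M_j\kappa_j)_j$ for $\kappa\in\mathcal K$. For each of the $D$ DFT frequencies $\theta$, we form the short-time Fourier coefficients
\begin{align}
\vb y_\theta=\Big(\sum_t b(t-t_\kappa)e^{-\ii\theta\cdot t}\,\vb y_t\Big)_{\kappa\in\mathcal K}\in\R^{n_0},\qquad n_0=2T|\mathcal K|,
\end{align}
where $\vb y_t$ is row $t$ of $\vb Y$. The noise in $\vb y_\theta$ has the law of $\sigma\vb n_b$ for a known centered Gaussian vector $\vb n_b$ that does not depend on $\theta$.

Let $\mathcal C\subset\R^{n_0}$ be the set of signals \eqref{eq:model} on the small array $\mathcal K$ with at most $(\ps-\eps/4)|\mathcal K|$ paths and with gains of norm at most $2K^{d+1}$. Take a probability density that has a compactly supported Fourier transform and mass at least $1/2$ within distance $K^{-R}$ of the origin. Let $\psi$ be its convolution with the indicator of the $2K^{-R}$-neighborhood of $\mathcal C$.

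\begin{estimator}[Uniform Arrays with Bounded Power]\label{est:2}
Obtain $\psi^\flat$ by dividing the Fourier transform of $\psi$ by the characteristic function of $\vb n_b$. Use \eqref{eq:search} with
\begin{align}
\Psi(a)=\frac1D\sum_\theta\psi^\flat(\vb y_\theta/a),\qquad r=\frac{\|\vb Y\|}{4\sqrt{(1+B)DT}},\qquad\tau=\frac\eps{20}.
\end{align}
\end{estimator}

For fixed $\delta$, Estimator~\ref{est:2} needs a constant number of fast Fourier transforms and $\mathcal O(D\log^3D)$ evaluations of a function of a fixed number of variables. The constants are large. We make no complexity claim for Estimator~\ref{est:1}.

\subsection{Summary of Thresholds}
Table~\ref{tbl} collects the thresholds proved next.

\begin{table}[h]
\caption{Critical value of $L/D$ for consistent blind noise power estimation.}\label{tbl}
\centering
\begin{tabular}{@{}llccl@{}}
\toprule
Array & Gains & $T$ snapshots & $T=1$ & Theorems\\
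\midrule
Uniform, $d=1$ & arbitrary or bounded & $2T/(2T+1)$ & $2/3$ & \ref{thm:1}, \ref{thm:3}\\
Uniform, $d=2$ & bounded & $T/(T+1)$ & $1/2$ & \ref{thm:2}, \ref{thm:3}\\
Uniform, $d=3$ & bounded & $2T/(2T+3)$ & $2/5$ & \ref{thm:2}, \ref{thm:3}\\
Nonredundant & arbitrary or bounded & $0$ & $0$ & \ref{thm:4}\\
\bottomrule
\end{tabular}
\end{table}

\section{Theory}\label{sec:theory}
We first reduce the analysis of \eqref{eq:search} to three conditions. We then state the guarantees for the two estimators, followed by the two impossibility results.

\subsection{Convergence of the Search for $D\to\infty$}
Let $a^\star$ be the largest trial level that does not exceed $\sigma$.

\begin{lemma}\label{lem:search}
Let $\delta\in(0,1)$, possibly depending on $D$. Suppose that, for some $c>0$ and uniformly over the model,
\begin{enumerate}
\item[(a)] $\Pr[c\sigma\le r\le\sigma/2]\to1$,
\item[(b)] $\Pr[\Psi(a^\star)\ge\tau]\to1$, and
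\item[(c)] $\Pr[\Psi(a)\ge\tau]=o(\gamma)$ uniformly over trial levels $a\in[c\sigma,\sqrt{1-\delta}\,\sigma]$.
\end{enumerate}
Then $(1-\delta)N_0\le\Nh\le N_0$ with probability tending to one, uniformly over the model.
\end{lemma}
\begin{proof}
For large $D$, condition (a) places $a^\star$ in $[r,Dr]$, so (b) gives $\hat a\le\sigma$. There are $\mathcal O(1/\gamma)$ levels in (c), and a union bound excludes all of them.
\end{proof}

\subsection{Analysis of Estimator~\ref{est:1}}
Our main result is proved in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:1}
Consider System Model~\ref{sys:1} with a uniform linear array. Fix $T$ and $\eps\in(0,\ps)$, and let $L\le(\ps-\eps)D$. Then Estimator~\ref{est:1} satisfies
\begin{align}
\lim_{D\to\infty}\sup\Pr\!\big[\,|\Nh/N_0-1|>(\log D)^{-\eps}\big]=0.
\end{align}
\end{theorem}

The supremum includes arbitrarily tight clusters of angles, arbitrarily large gains, and arbitrary dependence of the gains across snapshots.

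\subsection{Analysis of Estimator~\ref{est:2}}
The next result is proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:2}
Consider System Model~\ref{sys:2} with a uniform array. Fix $d$, $T$, $B$, and $\eps\in(0,\ps)$, and let $L\le(\ps-\eps)D$. For every $\delta\in(0,1)$, there are constants $\eta,R,K$ for which Estimator~\ref{est:2} satisfies $\sup\Pr[|\Nh/N_0-1|>\delta]\to0$. Letting $\delta$ tend to zero sufficiently slowly gives a consistent estimator.
\end{theorem}

\subsection{Converse for Uniform Arrays}
The following converse is proved in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:3}
Consider System Model~\ref{sys:2} with a uniform array and $d\le3$. Fix $T$, $B>0$, and $\eps\in(0,1)$, and let $L\ge(\ps+\eps)D$. There is a constant $c_T>0$, depending only on $T$, such that every estimator satisfies
\begin{align}
\liminf_{D\to\infty}\,\sup\Pr\!\Big[\,|\log(\Nh/N_0)|\ge\tfrac12\log(1+c_T\eps B)\Big]\ge\frac12.
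\end{align}
\end{theorem}

\begin{remark}
System Model~\ref{sys:1} contains System Model~\ref{sys:2} for every $B$. For a uniform linear array with arbitrary gains, the worst-case error therefore vanishes below the threshold and exceeds every fixed factor above it.
\end{remark}

\subsection{Nonredundant Arrays}
One might expect a surplus of measurements over parameters to suffice for any array. The next result, proved in Appendix~\ref{app:D}, shows that it does not.

\begin{theorem}\label{thm:4}
Consider System Model~\ref{sys:2} with any sequence of nonredundant arrays. Fix $T$, $B>0$, and $p\in(0,1]$, and let $L\ge pD$. Then every estimator satisfies
\begin{align}
\liminf_{D\to\infty}\,\sup\Pr\!\Big[\,|\log(\Nh/N_0)|\ge\tfrac12\log\Big(1+\frac{p\min\{1,B\}}{2T}\Big)\Big]\ge\frac38.
\end{align}
\end{theorem}

The channels responsible for this failure are simple: their paths have equal power and independent, uniformly distributed frequencies and phases.

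\section{Applications to Blind SNR and MSE Estimation}
The variable $\|\vb Y\|^2$ has mean $DTN_0(1+\SNR)$ and variance $DTN_0^2(1+2\SNR)$. Hence, uniformly over all signals,
\begin{align}\label{eq:power}
\frac{\|\vb Y\|^2}{DTN_0(1+\SNR)}\to1\quad\text{in probability}.
\end{align}
This transfers our thresholds to the plug-in estimators of~\cite{GS}.

\begin{corollary}
In either system model, $1+\SNR$ can be estimated with uniformly vanishing relative error if and only if $N_0$ can be estimated consistently. In that case, for $T=1$, replacing $N_0$ by $\Nh$ in Stein's unbiased risk estimate (SURE) changes it by $o(N_0)$ in probability, simultaneously for all entrywise $1$-Lipschitz denoisers.
\end{corollary}
\begin{proof}
By \eqref{eq:power}, dividing $\|\vb Y\|^2/(DT)$ by a consistent estimate of one quantity gives a consistent estimate of the other. SURE, as stated in~\cite[Thm.~2]{GS}, is affine in $N_0$. Its slope is $-1$ plus an average of sums of two partial derivatives of the denoiser, and is thus at most $3$ in magnitude.
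\end{proof}

Below the threshold, a soft threshold tuned by blind SURE therefore minimizes the known-noise SURE up to $o(N_0)$. Above it, even the MSE of the identity denoiser, which equals $N_0$, cannot be estimated consistently.

\section{Conclusions}
We have located the critical number of paths for blind noise power estimation with uniform linear arrays and, under power bounds, with uniform arrays in two and three dimensions. Uniform arrays attain the parameter count, whereas nonredundant arrays attain no positive fraction of it.

Several questions remain open. We do not know the threshold for $d\ge2$ with arbitrary gains, and we have not treated $L/D\to\ps$. The rate in Theorem~\ref{thm:1} is not claimed to be optimal. Our estimators were designed for the proofs and have not been simulated; it would be useful to find variants that approach these limits at practical array sizes.

\appendices
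\section{Proof of Theorem~\ref{thm:1}}\label{app:A}
\subsection{Prerequisites}
The entries of $\vb v_k(\omega)\vb v_h(\omega)^\top$ are real and lie in the span of $e^{\ii t\omega}$, $t\in I_D$. For any $\varphi$ in this span and one snapshot with gains $\alpha_l$, DFT inversion gives $\sum_j\tilde s_j\varphi(\theta_j)=\sqrt D\sum_l\alpha_l\varphi(\omega_l)$. Taking real and imaginary parts, we obtain
\begin{align}\label{eq:rank}
\vb A(\bxi)=\sqrt D\sum_{l=1}^L\vb v_k(\omega_l)\big(\bal_l\otimes\vb v_h(\omega_l)\big)^\top,\qquad\bal_l\in\R^{2T}.
\end{align}
Since $k=\ps D+\mathcal O(1)$ and $\eps<q<\eps/\ps$, it follows that $\bxi\in\mathcal V$ for large $D$. Note also that $n\le Ck$.

Let $P(\vb x)=\det\vb A(\vb x)$. By the Cauchy--Binet formula, $P$ has degree at most $k$ and is affine in each variable. It is not the zero polynomial. Indeed, take $k$ distinct frequencies in $[0,2\pi)$ and assign each coordinate vector of $\R^{2T}$ as the gain of $h$ of them. Then \eqref{eq:rank} is a product of an invertible Vandermonde-type matrix and a block-diagonal matrix with such blocks. In particular, $\vb A(\vb u)$ is almost surely invertible.

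For $\vb u\in\R^n$ and $a>0$, define
\begin{align}
\|P\|_{\vb u,a}^2=\sum_{S\subseteq\{1,\ldots,n\}}a^{2|S|}\big(\partial_SP(\vb u)\big)^2,\qquad\partial_S=\prod_{j\in S}\partial_j.
\end{align}
This is the sum of the squared coefficients of $\vb z\mapsto P(\vb u+a\vb z)$.

\begin{lemma}\label{lem:poly}
Let $\vb u,\vb v\in\R^n$, $a>0$, and $\lambda\in(0,1]$, and let $\vb z$ be standard Gaussian. Then:
\begin{enumerate}
\item[(i)] $|P(\vb u)|\le\|P\|_{\vb u,a}\le e^{\sqrt n\|\vb u-\vb v\|/a}\|P\|_{\vb v,a}$.
\item[(ii)] $\|P\|_{\vb u,\lambda a}\ge\lambda^k\|P\|_{\vb u,a}$. If $\vb u\in\mathcal V$, then also $\|P\|_{\vb u,\lambda a}\le\lambda^{qk}\|P\|_{\vb u,a}$.
\item[(iii)] $\E\big[(\|P\|_{\vb u,a}/|P(\vb u+a\vb z)|)^{1/2}\big]\le e^{Cn}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Moving the center from $\vb v$ to $\vb u$ multiplies the coefficient vector by the tensor product of the matrices $\left[\begin{smallmatrix}1&(u_j-v_j)/a\\0&1\end{smallmatrix}\right]$. Their operator norms are at most $e^{|u_j-v_j|/a}$.

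(ii) Only terms with $|S|\le k$ occur. A determinant vanishes at a matrix to an order at least equal to its corank, so for $\vb u\in\mathcal V$ only terms with $|S|\ge qk$ occur.

(iii) For real $\alpha,\beta$, we have $\E|\alpha+\beta z_n|^{-1/2}\le C\max\{|\alpha|,|\beta|\}^{-1/2}$. Write the polynomial as $Q_0+z_nQ_1$. One of $Q_0,Q_1$, say $Q_e$, carries at least half of the sum of squared coefficients. Integrating over $z_n$ gives $\E|Q_0+z_nQ_1|^{-1/2}\le C\,\E|Q_e|^{-1/2}$, and the claim follows by induction on $n$.
\end{proof}

The matrices $\vb U_w=(\vb U\boldsymbol\Delta\vb U^\top)^{-1/2}\vb U\boldsymbol\Delta^{1/2}$ and $\vb V_w=(\vb V\boldsymbol\Delta^{-1}\vb V^\top)^{-1/2}\vb V\boldsymbol\Delta^{-1/2}$ have orthonormal rows, and $\vb A_w(\vb x)=\vb U_w\diag(\vb x)\vb V_w^\top$. Thus $\|\vb A_w(\vb x)\|\le\|\vb x\|$ for all weights.

\subsection{Existence of Good Weights}
We use the following theorem of Gurvits~\cite[Ex.~2.3 and Cor.~2.5]{Gur}. If $\vb B_1,\ldots,\vb B_n$ are positive semidefinite $n\times n$ matrices with positive definite sum, then the coefficient of $w_1\cdots w_n$ in $\det(\sum_jw_j\vb B_j)$ is at least
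\begin{align}\label{eq:gur}
\frac{n!}{n^n}\,\inf_{w\in(0,\infty)^n}\frac{\det(\sum_jw_j\vb B_j)}{w_1\cdots w_n}.
\end{align}

\begin{lemma}\label{lem:weights}
If $P(\vb u)\ne0$, then $\inf_wG_{w,a}(\vb u)\le e^n\|P\|_{\vb u,a}^2/P(\vb u)^2$.
\end{lemma}
\begin{proof}
Let $\vb Z=\vb V^\top\vb A(\vb u)^{-1}\vb U$, with columns $\vb z_j$ and principal submatrices $\vb Z_S$. Then
\[
P(\vb u+\vb x)/P(\vb u)=\det(\vb I+\vb Z\diag(\vb x))=\sum_S\det(\vb Z_S)\prod_{j\in S}x_j.
\]
The nonzero singular values of $\vb V_w^\top\vb A_w(\vb u)^{-1}\vb U_w=\boldsymbol\Delta^{-1/2}\vb Z\boldsymbol\Delta^{1/2}$ are those of $\vb A_w(\vb u)^{-1}$. With coordinate vectors $\vb e_j$, this gives
\[
G_{w,a}(\vb u)=\frac{\det(\boldsymbol\Delta+a^2\vb Z\boldsymbol\Delta\vb Z^\top)}{\det\boldsymbol\Delta}
=\frac{\det\big(\sum_jw_j(\vb e_j\vb e_j^\top+a^2\vb z_j\vb z_j^\top)\big)}{w_1\cdots w_n}.
\]
In the Cauchy--Binet expansion of the last numerator, the monomial $w_1\cdots w_n$ arises by selecting exactly one of $\vb e_j$ and $a\vb z_j$ for each $j$. Its coefficient is therefore $\sum_Sa^{2|S|}\det(\vb Z_S)^2=\|P\|_{\vb u,a}^2/P(\vb u)^2$. Now apply \eqref{eq:gur} and $n!/n^n\ge e^{-n}$.
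\end{proof}

\subsection{Removing Noise with Imaginary Noise}
\begin{lemma}\label{lem:imag}
For all weights $w$, the function $F_w$ is $(\sqrt n/k)$-Lipschitz on $\R^n$. Moreover, let $\bmu\in\R^n$ and $\alpha\ge\beta\ge0$, and let $\vb z,\vb g'$ be independent and standard Gaussian. Then
\begin{align}
\E F_w(\bmu+\alpha\vb z+\ii\beta\vb g')&=\E F_w\big(\bmu+\sqrt{\alpha^2-\beta^2}\,\vb z\big),\label{eq:mean}\\
\Var F_w(\bmu+\alpha\vb z+\ii\beta\vb g')&\le(\alpha^2+\beta^2)\,e^{2\beta^2}n/k^2.\label{eq:var}
\end{align}
\end{lemma}
\begin{proof}
We have $\vb M_w(\vb x)=\vb W\diag(\vb x,-\vb x)\vb W^\top$, where $\vb W=2^{-1/2}\left[\begin{smallmatrix}\vb U_w&\vb U_w\\ \vb V_w&-\vb V_w\end{smallmatrix}\right]$ has orthonormal rows. For Hermitian $\vb H_1,\vb H_2$, the Lie product formula and H\"older's inequality for Schatten norms give $\|e^{\ii\vb H_1+\vb H_2}\|^2\le\tr e^{2\vb H_2}$; see~\cite{Ber}. Together with eigenvalue interlacing, this yields
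\[
\|e^{\ii s\vb M_w(\vb x)}\|^2\le2\sum_j\cosh(2\Im x_j),\qquad\vb x\in\Cx^n,\quad s\in[-1,1].
\]
Since $f(\lambda)=\int_{-1}^1(1-|s|)e^{\ii s\lambda}\,ds$, the same bound holds for $\|f(\vb M_w(\vb x))\|^2$ and $\|f'(\vb M_w(\vb x))\|^2$. In particular, all expectations exist. With $\vb Q=\vb W^\top f'(\vb M_w(\vb x))\vb W$, we have $\partial_jF_w=(Q_{j,j}-Q_{n+j,n+j})/(2k)$. Hence
\[
\|\nabla F_w(\vb x)\|^2\le k^{-2}\sum_j\cosh(2\Im x_j).
\]
This proves the Lipschitz bound, and the Gaussian Poincar\'e inequality gives \eqref{eq:var}.

For \eqref{eq:mean}, write $\alpha\vb z=\sqrt{\alpha^2-\beta^2}\,\vb z'+\beta\vb z''$ with independent standard Gaussian vectors. The law of $\vb z''+\ii\vb g'$ is invariant under multiplication by $e^{\ii\phi}$. As $F_w$ is entire, averaging over $\phi$ removes the term $\beta(\vb z''+\ii\vb g')$.
\end{proof}

\subsection{Combining the Results}
We verify the conditions of Lemma~\ref{lem:search} with $\delta=(\log D)^{-\eps}$.

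\emph{Condition (a).} By Lemma~\ref{lem:poly}(iii) and Markov's inequality, with probability tending to one we have $|P(\vb x)|\ge e^{-Cn}\|P\|_{\bxi,\sigma}$ and $\|\vb z\|\le2\sqrt n$. Then $0<r\le\sigma/2$, because $\bxi\in\mathcal V$. Suppose that $4r\le\sigma$, and let $\vb v$ be a point of the closed set $\mathcal V$ nearest to $\vb x$. Then $\|\vb v-\bxi\|\le3\sigma\sqrt n$, and Lemma~\ref{lem:poly} gives
\[
|P(\vb x)|\le e^n\|P\|_{\vb v,4r}\le e^n(4r/\sigma)^{qk}\|P\|_{\vb v,\sigma}\le e^{4n}(4r/\sigma)^{qk}\|P\|_{\bxi,\sigma}.
\]
Comparing the two bounds on $|P(\vb x)|$ shows that $r\ge c\sigma$.

\emph{Conditional law of the statistic.} Fix a trial level $a\in[c\sigma,\sigma]$ and put $\rho=(\sigma^2-a^2)/(\sigma^2+a^2)\in[0,1)$. Given $\vb u$, the weights are fixed, and $\vb x-a\vb g$ is Gaussian with mean $\bmu=\bxi+\rho(\vb u-\bxi)$ and covariance $2a^2(1+\rho)\vb I$. Lemma~\ref{lem:imag} with $\alpha^2=2m(1+\rho)$ and $\beta^2=2m$ gives
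\begin{align}\label{eq:cond}
\E[\Psi(a)\mid\vb u]=\E\big[F_w(\sqrt m\,\vb x'/a)\mid\vb u\big],\qquad\Var[\Psi(a)\mid\vb u]\le\frac{C\log D}{\sqrt D},
\end{align}
where $\vb x'=\bmu+a\sqrt{2\rho}\,\vb z'$ for a fresh standard Gaussian vector $\vb z'$. The event $\|\vb u-\bxi\|\le3\sigma\sqrt n\le Ca\sqrt n$ fails with probability at most $e^{-cn}$, and we work on this event from now on.

\emph{Condition (b).} For $a=a^\star$, we have $\rho=\tanh\log(\sigma/a)\le\gamma$, so $\E[\|\vb x'-\bxi\|\mid\vb u]\le Ca\sqrt{\gamma n}$. Since $f\ge0$, $f(0)=1$, and $\bxi\in\mathcal V$, we have $F_w(\sqrt m\,\bxi/a)\ge q$. By the Lipschitz bound, the conditional mean in \eqref{eq:cond} is at least $q-C\sqrt{m\gamma}=q-o(1)$. As $q>\tau$, Chebyshev's inequality gives (b).

\emph{Condition (c).} Now let $a^2\le(1-\delta)\sigma^2$, so that $\rho\ge\delta/2$. With $s_j(\cdot)$ denoting the ordered singular values of $\vb A_w(\cdot)$, we have
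\[
\log G_{w,a}(\vb x')=\sum_j\log\Big(1+\frac{a^2}{s_j(\vb x')^2}\Big)=\sum_j\log\big(a^2+s_j(\vb x')^2\big)-2\log|\det\vb A_w(\vb x')|.
\]
The map $s\mapsto\log(a^2+s^2)$ is $(1/a)$-Lipschitz. By Mirsky's inequality, the last sum is thus $(\sqrt k/a)$-Lipschitz in $\vb x'$. Furthermore, $\det\vb A_w$ is a constant multiple of $P$. The choice of $w$ and Lemma~\ref{lem:weights} now give
\begin{align*}
\log G_{w,a}(\vb x')&\le\log G_{w,a}(\vb u)+\frac{\sqrt k}a\|\vb x'-\vb u\|+2\log\frac{|P(\vb u)|}{|P(\vb x')|}\\
&\le Cn+\frac{\sqrt k}a\|\vb x'-\vb u\|+2\log\frac{\|P\|_{\vb u,a}}{|P(\vb x')|}.
\end{align*}
Parts (i) and (ii) of Lemma~\ref{lem:poly} show that $\|P\|_{\vb u,a}\le e^{Cn}\rho^{-k/2}\|P\|_{\bmu,a\sqrt{2\rho}}$. Part (iii) and Jensen's inequality then yield
\begin{align}\label{eq:logdet}
\E[\log G_{w,a}(\vb x')\mid\vb u]\le k\big(C+\log(1/\rho)\big)\le k(C+\eps\log m).
\end{align}
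Each singular value $s_j(\vb x')\le a(\log m)/\sqrt m$ contributes at least $\log(m/\log^2m)$ to $\log G_{w,a}(\vb x')$, and all contributions are nonnegative. Each larger singular value satisfies $f(\sqrt m\,s_j/a)\le4/\log^2m$. Since $f\le1$ on $\R$, \eqref{eq:cond} and \eqref{eq:logdet} imply
\[
\E[\Psi(a)\mid\vb u]\le\frac{C+\eps\log m}{\log(m/\log^2m)}+\frac4{\log^2m}=\eps+o(1).
\]
As $\eps<\tau$, Chebyshev's inequality gives $\Pr[\Psi(a)\ge\tau]\le C(\log D)/\sqrt D=o(\gamma)$. No bound above depends on $\bxi$ or $\sigma$, so Theorem~\ref{thm:1} follows.\hfill$\square$

\section{Proof of Theorem~\ref{thm:2}}\label{app:B}
We choose $\eta\in(0,1/4)$ such that
\begin{align}\label{eq:eta}
(\ps-\eps)(1+3\eta)^d<(\ps-\eps/2)(1-3\eta)^d.
\end{align}
We then choose $R$, and finally a large integer $K$, so that in particular $|\mathcal K|\ge(1-3\eta)^dK^d$. Constants $C_K$ may depend on $K$ and $R$ but not on $D$. We write $\mathcal O(K^{-\infty})$ for a quantity that decays faster than every power of $K$, uniformly in $D$.

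\subsection{Prerequisites}
The transform $\hat\chi(y)=\int\chi(x)e^{\ii xy}dx$ is the indicator of $|y|\le\pi(1+\eta)$ convolved with a Schwartz kernel of integral one and width $1/(\eta K)$. Hence $|\hat\chi|\le C$ and
\[
\hat\chi(y)=1+\mathcal O(K^{-\infty})\ \text{ for }|y|\le\pi,\qquad|\hat\chi(y)|\le\frac{\mathcal O(K^{-\infty})}{1+y^2}\ \text{ for }|y|\ge\pi(1+2\eta).
\]
By Poisson summation, the frequency response of the window is
\begin{align}\label{eq:H}
H(\omega)=\sum_{t\in\Z^d}b(t)e^{\ii\omega\cdot t}=\sqrt M\prod_{j=1}^d\sum_{e\in\Z}\hat\chi\big(M_j(\omega_j+2\pi e)\big).
\end{align}
All shifted windows are supported inside the array. The signal part of $\vb y_\theta$ is therefore exactly
\begin{align}\label{eq:local}
\bxi_\theta=\Big(\sum_l\bal_lH(\omega_l-\theta)\,e^{\ii(\omega_l-\theta)\cdot t_\kappa}\Big)_{\kappa\in\mathcal K},
\end{align}
which is a multipath signal on the array $\mathcal K$.

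The covariance of $\vb n_b$ consists of $2T$ copies of the Gram matrix of the shifted windows. For large $K$ and $D$, we have $|H|^2\ge M/2$ on the box $|\omega_j|\le\pi/M_j$. Restricting Parseval's integral to this box gives $\|\sum_\kappa c_\kappa b(\cdot-t_\kappa)\|^2\ge\frac12\sum_\kappa c_\kappa^2$. Also $|b|\le C/\sqrt M$, so $\|b\|^2\le CK^d$. All eigenvalues of the covariance thus lie in $[1/2,C_K]$.

Since $\psi$ is integrable and bandlimited, both $\psi$ and $\psi^\flat$ are $C_K$-Lipschitz. By construction, $\E\psi^\flat(\vb v+\vb n_b)=\psi(\vb v)$. Parseval's identity gives $\sum_\theta\|\vb y_\theta\|^2\le C_K\|\vb Y\|^2$, so $\Psi(a)$ is $C_K/(a\sqrt D)$-Lipschitz in $\vb Y$. For $a\in[c\sigma,\sigma]$, we conclude that
\begin{align}\label{eq:meanB}
\E\Psi(a)=\frac1D\sum_\theta\E\,\psi\Big(\bxi_\theta/a+\sqrt{\sigma^2/a^2-1}\,\vb n_b\Big),\qquad\Var\Psi(a)\le\frac{C_K}D.
\end{align}

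\subsection{Upper Bound on the Mean}
A signal in $\mathcal C$ is described by at most $(2T+d)(\ps-\eps/4)|\mathcal K|\le(1-\eps/4)n_0$ real parameters. Each ranges over an interval of length at most $K^C$, and the signal is $K^C$-Lipschitz in the maximum norm of the parameters. Hence $\mathcal C$ is covered by $K^{(R+C)(1-\eps/4)n_0}$ balls of radius $K^{-R}$, where $C$ does not depend on $R$. Tripling the radii covers the $2K^{-R}$-neighborhood, so
\[
\int\psi\le\big(6K^{C-\eps R/4}\big)^{n_0}\le K^{-n_0}
\]
for $R=4(C+2)/\eps$ and $K\ge6$. If $a^2\le(1-\delta)\sigma^2$, the Gaussian vector in \eqref{eq:meanB} has density at most $(\pi\delta)^{-n_0/2}$. For large $K$, we obtain
\begin{align}\label{eq:upB}
\E\Psi(a)\le\big(K\sqrt{\pi\delta}\big)^{-n_0}\le\eps/40.
\end{align}

\subsection{Lower Bound on the Mean}
Call path $l$ \emph{near} $\theta$ if $|\omega_{l,j}-\theta_j|\le\pi(1+2\eta)/M_j$ modulo $2\pi$ for every $j$. Each path is near at most $(1+3\eta)^dK^d$ DFT frequencies. By \eqref{eq:eta}, the number of near paths, averaged over $\theta$, is at most $(\ps-\eps/2)|\mathcal K|$ for large $D$. By Markov's inequality, at least a fraction $\eps/4$ of all $\theta$ have at most $(\ps-\eps/4)|\mathcal K|$ near paths.

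For any $\omega$, \eqref{eq:H} gives $\sum_\theta|H(\omega-\theta)|\le CK^d\sqrt M$. The part of this sum over which $\omega$ is not near $\theta$ is $\mathcal O(K^{-\infty})\sqrt M$. The bound on the path power and the Cauchy--Schwarz inequality give $\sum_l\|\bal_l\|\le C\sigma\sqrt D$. Thus, on average over $\theta$, the norms of the gains in \eqref{eq:local} sum to at most $C\sigma K^d$, and the paths that are not near contribute a vector of norm $\sigma\,\mathcal O(K^{-\infty})$.

For large $K$, Markov's inequality shows that these two quantities are at most $\sigma K^{d+1}$ and $\sigma K^{-R}/2$, respectively, outside a fraction $\eps/20$ of all $\theta$. Since $a^\star\ge\sigma/2$, at least a fraction $\eps/5$ of the vectors $\bxi_\theta/a^\star$ lie within $K^{-R}$ of $\mathcal C$. At these points, $\psi\ge1/2$. As $\psi$ is nonnegative and Lipschitz, and $\sigma/a^\star\to1$, we obtain
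\begin{align}\label{eq:lowB}
\E\Psi(a^\star)\ge\eps/10-o(1).
\end{align}

\subsection{Combining the Results}
Condition (a) of Lemma~\ref{lem:search} follows from \eqref{eq:power} and the bound on the SNR. Conditions (b) and (c) follow from \eqref{eq:meanB}--\eqref{eq:lowB} and Chebyshev's inequality. A diagonal argument in $\delta$ gives the last claim of the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:3}}\label{app:C}
We show that the admissible signals contain a Euclidean ball whose radius is proportional to $\sqrt D$. In this appendix, constants depend only on $T$. Let $Q=2T+d$. Enlarging the array by $o(D)$ antennas can only help the estimator. After halving $\eps$ and $B$, we may therefore assume that every $D_j$ is a multiple of $6Q$.

\subsection{Prerequisites}
Center the array, and put $u(t)=(t_j/D_j)_j$ and $\vb a(\omega)=D^{-1/2}(e^{\ii\omega\cdot t})_{t\in\Lambda}$. The vectors $\vb a(\omega)$ and $\ii u_j\vb a(\omega)$ belong to the real space $\mathcal H$ of conjugate-symmetric vectors, and $\Cx^D=\mathcal H\oplus\ii\mathcal H$. Hence the signal space is $\mathcal H\otimes\R^{2T}$. Each element $\vb a(\omega)\otimes\boldsymbol\beta$ is one path with gain $\boldsymbol\beta/\sqrt D$.

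For $d=3$, let $\Gamma$ be the lattice generated by $(D_1/Q,D_2/2,D_3/3)$, $(0,D_2,0)$, and $(0,0,D_3)$. For $d<3$, keep the first $d$ coordinates of the first $d$ generators. The array splits into $D/Q$ classes modulo $\Gamma$. Each consists of $Q$ points $t^{(0)},\ldots,t^{(Q-1)}$, ordered by their first coordinate.

The offsets $v_i=u(t^{(i)})-u(t^{(0)})$ follow one of at most six patterns that do not depend on $D$. Their first coordinate is $i/Q$. Their second and third coordinates are nonconstant and have periods $2$ and $3$ in $i$, respectively.

These offsets affinely span $\R^d$. To see this for $d=3$, suppose that $c_0+c_1i+c_2v_{i,2}+c_3v_{i,3}=0$ for all $i$. Since $Q\ge5$, the differences at lag three starting from $i=0$ and $i=1$ give $3c_1\pm c_2/2=0$ with both signs. Thus $c_1=c_2=0$, and then $c_3=c_0=0$. For $d=2$, use a difference at lag two. The case $d=1$ is immediate.

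Let $\Omega$ be a set of representatives, modulo $2\pi\Z^d$, of the frequencies $\omega$ with $\omega\cdot\Gamma\subseteq2\pi\Z$. The $D/Q$ vectors $\vb a(\omega)$, $\omega\in\Omega$, form an orthonormal basis of the complex vectors that are constant on each class.

\subsection{A Well-Conditioned Family of Channels}
Let $\vb e_1,\ldots,\vb e_{2T}$ be the coordinate vectors of $\R^{2T}$. Given shifts $\zeta_1,\ldots,\zeta_{2T}\in\R^d$, define
\begin{align}
\vb S(\vb p)=\sum_{s=1}^{2T}\sum_{\omega\in\Omega}e^{\ii(\zeta_s+\nu_{s,\omega})\cdot u}\,\vb a(\omega)\otimes(\vb e_s+\boldsymbol\beta_{s,\omega}).
\end{align}
Here $\vb p\in\R^{2TD}$ collects all $\boldsymbol\beta_{s,\omega}\in\R^{2T}$ and $\nu_{s,\omega}\in\R^d$. This signal has $2TD/Q=\ps D$ paths. Write $\vb S(\vb p)=\vb S_0+\vb J\vb p+\vb R(\vb p)$, where $\vb S_0=\vb S(\vb 0)$ and $\vb J$ is the derivative at zero. Note that $\|\vb S_0\|^2=\ps D$.

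\begin{lemma}\label{lem:jac}
The shifts can be chosen independently of $D$ so that $\vb J$ has an inverse of operator norm at most $C$.
\end{lemma}
\begin{proof}
Component $s'$ of $\vb J\vb p$ is
\[
\sum_{s=1}^{2T}e^{\ii\zeta_s\cdot u}\sum_\omega\beta_{s,\omega,s'}\vb a(\omega)+\sum_{j=1}^d\ii u_je^{\ii\zeta_{s'}\cdot u}\sum_\omega\nu_{s',\omega,j}\vb a(\omega).
\]
Different components involve disjoint sets of parameters. First allow complex parameters. Then each inner sum ranges isometrically over the vectors that are constant on classes, so we obtain one $Q\times Q$ system per class.

After row and column operations that are bounded and have bounded inverses, the columns of this system are $(1)_i$, the $d$ vectors $(v_{i,j})_i$, and the $2T-1$ vectors $(e^{\ii(\zeta_s-\zeta_{s'})\cdot v_i})_i$ with $s\ne s'$. The first $d+1$ columns are independent. Since the $v_i$ are distinct, the vectors $(e^{\ii\zeta\cdot v_i})_i$, $\zeta\in\R^d$, span $\Cx^Q$ and can complete these columns to a basis. The determinant is thus a nonzero real-analytic function of the shifts.

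There are finitely many patterns and components, so one choice of shifts makes all of these determinants nonzero. This gives a complex solution with the required norm bound for every right-hand side. For a right-hand side in $\mathcal H$, the real parts of the parameters also form a solution. As $\vb J$ is square, the claim follows.
\end{proof}

\begin{lemma}\label{lem:ball}
If $\|\vb W\|^2\le D$, then $\vb S_0+\vb W$ is a sum of at most $\ps D+C\|\vb W\|^2$ paths whose total path power is at most $C$.
\end{lemma}
\begin{proof}
Let $c_0\in(0,1)$ be a small constant, and expand each $e^{\ii\nu_{s,\omega}\cdot u}$ in its Taylor series. Multiplication by a monomial in $u$ has norm at most one, and the $\vb a(\omega)$ are orthonormal. On the cube $\|\vb p\|_\infty\le c_0$, a pathwise monomial map of degree $e\ge2$ has Euclidean Lipschitz constant at most $Ce\,c_0^{e-1}$. Summing the series shows that $\vb R$ is $Cc_0$-Lipschitz on this cube.

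Define $\vb J'$ by replacing $\ii u_j$ with $(e^{\ii c_0u_j}-1)/c_0$ in $\vb J$. Then $\vb J'-\vb J$ has operator norm at most $Cc_0$, and each column of $\vb J'$ is a sum of at most two paths. Let $\bar{\vb p}$ be $\vb p$ with its entries clipped to $[-c_0,c_0]$. The equation
\begin{align}\label{eq:fix}
\vb S(\bar{\vb p})+\vb J'(\vb p-\bar{\vb p})=\vb S_0+\vb W
\end{align}
is equivalent to $\vb p=\vb J^{-1}\big(\vb W-\vb R(\bar{\vb p})-(\vb J'-\vb J)(\vb p-\bar{\vb p})\big)$. Both $\bar{\vb p}$ and $\vb p-\bar{\vb p}$ are $1$-Lipschitz in $\vb p$. By Lemma~\ref{lem:jac}, we can fix $c_0$ so that the right-hand side is $\frac12$-Lipschitz. Its fixed point satisfies $\|\vb p\|\le C\|\vb W\|$.

At most $\|\vb p\|^2/c_0^2$ entries of $\vb p-\bar{\vb p}$ are nonzero, which bounds the number of paths in \eqref{eq:fix}. Their total power is at most $C(D+\|\vb p\|^2/c_0^2)/D\le C$.
\end{proof}

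\subsection{Combining the Results}
Let $C\ge4$ be a constant for which Lemma~\ref{lem:ball} holds. Put $\lambda^2=B/C$ and $\delta=\eps B/(2TC^2)$, and let $\vb W$ have i.i.d.\ $\mathcal{CN}(0,\delta/\lambda^2)$ entries. Consider the two hypotheses
\[
(\vb S,N_0)=(\lambda\vb S_0,\,1+\delta)\qquad\text{and}\qquad(\vb S,N_0)=(\lambda(\vb S_0+\vb W),\,1).
\]
They produce exactly the same law of $\vb Y$. The first is admissible. The second is admissible whenever $\|\vb W\|^2\le\eps D/C$, which has probability tending to one. One of the events $\Nh\le\sqrt{1+\delta}$ and $\Nh>\sqrt{1+\delta}$ has probability at least $1/2$, which proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:4}}\label{app:D}
Let $n=DT$ and $E=\min\{1,B\}/2$. We compare two random vectors in $\Cx^n$. The first is the path $\vb v_1=\sqrt E\,\vb a(\omega)\otimes\bal$, where $\vb a(\omega)=D^{-1/2}(e^{\ii\omega\cdot t})_{t\in\Lambda}$, the frequency $\omega$ is uniform on $[0,2\pi)^d$, and $\bal$ is independent and uniform on the unit sphere of $\Cx^T$. The second is $\vb v_2\sim\mathcal{CN}(\vb 0,(E/n)\vb I)$. Both are invariant under phase rotations and have covariance $(E/n)\vb I$.

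Let $\vb n\sim\mathcal{CN}(\vb 0,\vb I)$, and let $\ell_i$ be the density of $\vb v_i+\vb n$ relative to that of $\vb n$. With primes denoting independent copies, Gaussian integration and phase invariance give
\[
\E[\ell_i(\vb n)\ell_j(\vb n)]=\E\,e^{2\Re\langle\vb v_i,\vb v_j'\rangle}=\sum_{m\ge0}\frac{\E|\langle\vb v_i,\vb v_j'\rangle|^{2m}}{(m!)^2}.
\]
The terms with $m\le1$ do not depend on $i$ and $j$. In a nonredundant array, the equation $t_1-t_2=t_3-t_4$ has at most $2D^2$ solutions. Hence $\E|\langle\vb a(\omega),\vb a(\omega')\rangle|^4\le2/D^2$. For $m\ge2$, it follows that
\begin{align*}
\E|\langle\vb v_1,\vb v_1'\rangle|^{2m}&\le2E^{2m}/D^2,\\
\E|\langle\vb v_2,\vb v_2'\rangle|^{2m}&=m!\,(E/n)^{2m}\,n(n+1)\cdots(n+m-1)\le(m!)^2(E^2/n)^m.
\end{align*}
Dropping the nonpositive cross terms with $m\ge2$, we obtain $\E[(\ell_1(\vb n)-\ell_2(\vb n))^2]\le4E^4/D^2$. The total variation distance between $\vb v_1+\vb n$ and $\vb v_2+\vb n$ is thus at most $E^2/D$.

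Let $\vb S$ be the sum of $L'=\lceil pD\rceil\le\min\{L,D\}$ independent copies of $\vb v_1$, and replace these copies one at a time by copies of $\vb v_2$. Adding an independent vector cannot increase total variation. Therefore $\vb S+\vb n$ is within $L'E^2/D\le1/4$ of pure noise of power $1+\delta$, where $\delta=L'E/n\ge pE/T$.

The total path power of $\vb S$ is $L'E/D\le B$. Its squared norm has mean $L'E\le BD/2$ and variance $L'(L'-1)E^2/n\le D$. Hence $(\vb S,1)$ is admissible with probability tending to one, and $(\vb 0,1+\delta)$ is always admissible. The test that compares $\Nh$ with $\sqrt{1+\delta}$ has error probabilities that sum to at least $3/4$, so one of them is at least $3/8$.\hfill$\square$

\end{document}
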